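# THE ATTAINABLE BACKWARD ERROR FOR A QUADRATIC MATRIX EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the backward error of an approximate solution of $AX^2+BX+C=0$ can be kept in finite precision, for complex matrices of fixed order $n$. If each entry of the solution may suffer an arbitrary relative error of size at most $u$, then for every $n\ge3$ the best backward error that can be guaranteed has worst-case order exactly $u^{1/3}$. For $A=I$, bounded $B$ and $C$, and $n\ge2$, the exact order is $u^{n/(3n-3)}$. These results rest on sharp bounds for the smallest solvent of an equation within distance $\epsilon$ of the given one, of orders $\epsilon^{-1}$ and $\epsilon^{-1+3/(2n)}$, respectively. For $n\ge3$ we also construct equations with $A=I$ for which every floating point matrix has backward error at least of order $u^{n/(2n-2)}$.

**Key words.** quadratic matrix equation, solvent, backward error, floating point arithmetic, lower bound, approximate diagonalization

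**AMS subject classifications.** 15A24, 65F45, 65G50

## 1. Introduction

A numerical method is usually regarded as satisfactory if its output solves a problem that differs from the given one by a modest multiple of the unit roundoff $u$. We examine whether this goal can be met for the equation

$$Q(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n}.\tag{1.1}$$

A solution $X$, or solvent, is useful because it gives the factorization

$$Q(\lambda)=\lambda^2A+\lambda B+C=(\lambda A+AX+B)(\lambda I-X),\tag{1.2}$$

which splits a quadratic eigenvalue problem into two linear ones [4], [9].

In their study of Newton's method for (1.1), Higham and Kim [10, sec. 6] introduced the backward error

$$\eta(Y)=\min\bigl\{\|[E_2,\ E_1,\ E_0]\|_F:\ (A+\alpha E_2)Y^2+(B+\beta E_1)Y+C+\gamma E_0=0\bigr\}.\tag{1.3}$$

We call the weights *absolute* if $\alpha=\beta=\gamma=1$ and *relative* if they are the Frobenius norms of $A$, $B$, and $C$. The backward errors reported in [10] are of order $u$, but the analysis there indicates that a small relative residual is not enough to ensure this. It is natural to look for a better method, one that always achieves $\eta(Y)=O(u)$.

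Gaps between residual and backward error are also known for the Sylvester equation [8] and the Riccati equation [6], and Higham [7] observed that rounding a matrix square root $X$ can leave a residual of order $u\|X\|^2$. Such results concern a particular approximate solution, so they do not limit what a method can achieve. A method for (1.1) may choose among many solvents, and it may move to a nearby equation whose solvents are less affected by rounding. To allow for both freedoms we define the *attainable backward error*

$$\mu_u(Q)=\inf_{Y\in\mathbb C^{n\times n}}\ \sup_{|\Delta Y|\le u|Y|}\eta(Y+\Delta Y),\tag{1.4}$$

where the inequality is entrywise. No smaller bound can be guaranteed when the final rounding of the output is treated as an arbitrary relative error.

The closest earlier work concerns diagonalization. Davies [3] studied the tradeoff between perturbing a matrix and the amplification of rounding errors by its eigenvector matrix, and conjectured that a total error $O(u^{1/2})$ is always possible. Banks, Kulkarni, Mukherjee, and Srivastava [1] proved this by showing that a perturbation of relative size $\epsilon$ can reduce the eigenvector condition number to $O(\epsilon^{-1})$. They also showed that a Jordan block of order $N$ forces a condition number of order $\epsilon^{-1+1/N}$.

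We solve the corresponding problem for solvents, where the exponents turn out to be different. Table 1.1 gives the worst-case orders, each proved as both an upper bound (section 3) and a lower bound (sections 4 and 5). The order $u^{1/3}$ also holds with relative weights, uniformly over all equations with $A\ne0$ and $C\ne0$.

TABLE 1.1. *Exact worst-case orders for fixed $n$, absolute weights, and coefficients of 2-norm at most 1.*

| Equations | $\min\{\lVert Y\rVert:\eta(Y)\le\epsilon\}$ | $\mu_u(Q)$ |
|---|---|---|
| general, $n\ge3$ | $\epsilon^{-1}$ | $u^{1/3}$ |
| monic ($A=I$), $n\ge2$ | $\epsilon^{-1+3/(2n)}$ | $u^{n/(3n-3)}$ |

Definition (1.4) leaves open the possibility that a carefully chosen floating point matrix does better than its neighbors. We therefore prove a separate lower bound, of order $u^{n/(2n-2)}$, that applies to every floating point matrix. It shows that for $n\ge3$ no method that returns a matrix in the working precision is backward stable. We do not know whether this last exponent is sharp.

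Throughout, $Y$ may be complex even if the coefficients are real, underflow and overflow are ignored, and $\|\cdot\|$ is the 2-norm. The upper bounds are existence results; we do not give an algorithm that achieves them.

## 2. Theory

Suppose that $A$ is nonsingular and that $Q(\lambda)$ has $2n$ distinct eigenvalues $\lambda_i$. We then call $Q$ *simple*. In this case

$$Q(\lambda)^{-1}=\sum_{i=1}^{2n}\frac{\kappa_i\,x_iy_i^*}{\lambda-\lambda_i},\tag{2.1}$$

where $x_i$ and $y_i$ are unit right and left eigenvectors and $\kappa_i>0$. Expansion at infinity gives

$$\sum_i\kappa_ix_iy_i^*=0,\qquad\sum_i\kappa_i\lambda_ix_iy_i^*=A^{-1}.\tag{2.2}$$

Any $n$ linearly independent eigenvectors define a solvent [4], [10, sec. 2]. To obtain a small one we select them by the familiar maximum volume rule; see Knuth [11].

LEMMA 2.1. *Let $Q$ be simple, let $\nu$ not be an eigenvalue, and suppose that the vectors $z_i$ satisfy $\sum_i(\lambda_i-\nu)^{-1}x_iz_i^*=I$. Then $Q$ has a solvent with $\|X-\nu I\|_F\le n\sum_i\|z_i\|$.*

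*Proof.* The vectors $w_i=x_i/(\lambda_i-\nu)$ span $\mathbb C^n$. Choose $n$ of them whose determinant has largest modulus, and define $X$ by $Xw_i=\lambda_iw_i$ for the chosen $i$. Then $Q(X)=0$, and $(X-\nu I)w_i=x_i$ for these $i$. By Cramer's rule every $w_j$ is a combination of the chosen vectors with coefficients of modulus at most 1, so $\|(X-\nu I)w_j\|\le n$. Now use $X-\nu I=\sum_j(X-\nu I)w_jz_j^*$. ∎

The next two lemmas produce a nearby polynomial for which the $\kappa_i$ are moderate. For matrices this is done in [1] by a random perturbation. We maximize a discriminant instead. The growth of the discriminant under rank one perturbations has been used by Colbrook [2] to regularize the standard eigenproblem. The first lemma is a standard consequence of Bernstein's growth estimate.

LEMMA 2.2. *Let $f$ be a nonzero polynomial on $\mathbb C^N$ of degree at most $d$, and let $z_0$ maximize $|f|$ on $\|z\|\le\epsilon$. Then $f(z)\ne0$ for $\|z-z_0\|<\epsilon/(\mathrm e\,d)$.*

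*Proof.* For $\|z\|\ge\epsilon$, the maximum principle applied to $\zeta^df(z/\zeta)$ on $|\zeta|\le\|z\|/\epsilon$ gives $|f(z)|\le(\|z\|/\epsilon)^d|f(z_0)|$. Hence $|f|\le\mathrm e|f(z_0)|$ on the ball of radius $\epsilon/d$ about $z_0$. If $f$ has a zero in this ball at distance $s$ from $z_0$, the Schwarz–Pick lemma on the complex line through the two points gives $|f(z_0)|\le\mathrm e|f(z_0)|\,sd/\epsilon$. ∎

LEMMA 2.3. *Let $Q$ be simple, fix $i$, and let $\phi$ be a scalar polynomial of degree at most 2. Suppose that for all $|s|<r$ the polynomial $Q_s(\lambda)=Q(\lambda)+s\phi(\lambda)y_ix_i^*$ is simple and does not have $z$ as an eigenvalue. Then*

$$\kappa_i|\phi(\lambda_i)|\le4|z-\lambda_i|/r.$$

*Proof.* We may assume that $\phi(\lambda_i)\ne0$. The eigenvalue $\lambda_i$ continues to an analytic function $\lambda_i(s)$ on $|s|<r$. From (2.1) and

$$\det Q_s(\lambda)=\det Q(\lambda)\,\bigl(1+s\phi(\lambda)x_i^*Q(\lambda)^{-1}y_i\bigr)$$

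we find that $\lambda_i'(0)=-\kappa_i\phi(\lambda_i)\ne0$. The determinant is affine in $s$. So if $\lambda_i(s)$ took a value twice, that value would be an eigenvalue for every $s$. Since the eigenvalues are distinct, $\lambda_i(s)$ would then be constant, which it is not.

Thus $\lambda_i(s)$ is injective. By the Koebe one-quarter theorem [5, Thm. 2.3] its range contains the open disc of radius $r|\lambda_i'(0)|/4$ about $\lambda_i$, and $z$ is not in this disc. ∎

The lower bounds use two simple facts. First, if $\eta(Y)\le\epsilon$ with absolute weights, then

$$\|Q(Y)v\|\le\epsilon\,(\|v\|+\|Yv\|+\|Y^2v\|)\quad\text{for all }v.\tag{2.3}$$

Second, let $Y$ be a solvent of a quadratic $\widetilde Q$ and let $\chi$ be the characteristic polynomial of $Y$. Taking adjugates in (1.2) shows that

$$(\lambda I-Y)\operatorname{adj}\widetilde Q(\lambda)\equiv0\pmod{\chi(\lambda)}.\tag{2.4}$$

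## 3. Upper bounds

In this section the weights satisfy

$$\|A\|\le\alpha,\qquad\|B\|\le\beta,\qquad\|C\|\le\gamma,\qquad\alpha,\gamma>0.\tag{3.1}$$

This covers relative weights when $A$ and $C$ are nonzero. The natural unit for the size of a solvent is $\tau=\gamma/\max(\beta,\sqrt{\alpha\gamma})$.

THEOREM 3.1. *Assume (3.1) and let $0<\epsilon\le1$. There is a matrix $X$ with $\eta(X)\le\epsilon$ and $\|X\|_F\le176\,n^4\tau/\epsilon$.*

*Proof.* Let $\widetilde Q$, with coefficients $\widetilde A,\widetilde B,\widetilde C$, be the perturbed polynomial in (1.3), and put

$$f(E_2,E_1,E_0)=\det\widetilde A\cdot\det\widetilde C\cdot\operatorname{disc}\bigl(\det\widetilde Q(\lambda)\bigr),$$

using the discriminant for polynomials of degree $2n$. The degree of $f$ is at most $2n+(4n-2)n=4n^2$. Also $f\not\equiv0$: if $\widetilde A=I$, $\widetilde B=B$, and $\widetilde C=-t^2\operatorname{diag}(1,4,\dots,n^2)$, then the eigenvalues divided by $t$ tend to $\pm1,\dots,\pm n$ as $t\to\infty$.

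Fix $\widetilde Q$ by maximizing $|f|$ subject to $\|[E_2,E_1,E_0]\|_F\le\epsilon$, and use the notation (2.1) for $\widetilde Q$. By Lemma 2.2, further perturbations of size less than $r=\epsilon/(11n^2)$ leave the polynomial simple and with no zero eigenvalue. Lemma 2.3 with $z=0$ and $\phi=\alpha\lambda^2,\ \beta\lambda,\ \gamma$ gives

$$\kappa_i\max\bigl(\alpha|\lambda_i|,\ \beta,\ \gamma/|\lambda_i|\bigr)\le4/r,$$

and hence $\gamma\kappa_i\le4\tau/r$. Setting $\lambda=0$ in (2.1) shows that Lemma 2.1 applies with $\nu=0$ and $z_i^*=-\kappa_iy_i^*\widetilde C$. Since $\|\widetilde C\|\le2\gamma$, we obtain a solvent of $\widetilde Q$ with $\|X\|_F\le16n^2\tau/r$. ∎

For monic equations a factor $\epsilon^{3/(2n)}$ can be gained. The reason is that all perturbed eigenvalues lie inside a lemniscate of capacity $O(\epsilon^{1/(2n)})$.

THEOREM 3.2. *Let $n\ge2$, $\|B\|\le1$, $\|C\|\le1$, and $0<\epsilon\le1$. There is an $E$ with $\|E\|_F\le\epsilon$ such that $X^2+BX+C+E=0$ has a solvent with*

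$$\|X\|\le6000\,n^4\epsilon^{-1+3/(2n)}.$$

*Proof.* Let $Q(\lambda)=\lambda^2I+\lambda B+C$. Choose $E$ to maximize $|\operatorname{disc}\det(Q(\lambda)+E)|$ subject to $\|E\|_F\le\epsilon$. As before, $Q+E'$ is simple whenever $\|E'-E\|_F<r=\epsilon/(11n^2)$. We use the notation (2.1) for $Q+E$.

Let $p(\lambda)=\det Q(\lambda)$, which is monic of degree $2n$, and let $R=3\epsilon^{1/(2n)}$. If $z$ is an eigenvalue of one of the polynomials $Q+E'$, then $|z|^2\le|z|+3$. Hence $|z|<5/2$ and $\|Q(z)\|<9$. Also $\sigma_{\min}(Q(z))<2\epsilon$, so $|p(z)|<9^n\epsilon=R^{2n}$. Lemma 2.3 with $\phi=1$ therefore yields

$$\frac{\kappa_i}{|z-\lambda_i|}\le\frac4r\qquad\text{whenever }|p(z)|\ge R^{2n}.\tag{3.2}$$

We claim that some monic quadratic $q$ satisfies

$$\max_i\kappa_i|q(\lambda_i)|\le4R^3/r.\tag{3.3}$$

The minimum of the left side over $q$ is the $\infty$-norm distance from the vector $(\kappa_i\lambda_i^2)$ to the span of $(\kappa_i)$ and $(\kappa_i\lambda_i)$. By duality it equals $|a|$, where $a=\sum_ih_i\kappa_i\lambda_i^2$ for some $h$ with

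$$\|h\|_1\le1,\qquad\sum_ih_i\kappa_i=\sum_ih_i\kappa_i\lambda_i=0.$$

The function $F(z)=\sum_ih_i\kappa_i/(z-\lambda_i)$ equals $az^{-3}+O(z^{-4})$ at infinity. Thus $F^{2n}p^3$ is analytic where $|p|\ge R^{2n}$, including at infinity, where its value is $a^{2n}$. On the boundary of this region (3.2) gives $|F^{2n}p^3|\le(4/r)^{2n}R^{6n}$. The maximum principle now proves (3.3).

Write $q(\lambda)=(\lambda-\nu)(\lambda-\nu')$. Moving $\nu$ slightly, and replacing 4 by 5 in (3.3), we may assume that $\nu$ is not an eigenvalue. By (2.2), $\sum_i\kappa_i(\lambda_i-\nu')x_iy_i^*=I$. So Lemma 2.1 applies with $z_i^*=\kappa_iq(\lambda_i)y_i^*$ and gives a solvent with

$$\|X-\nu I\|\le10n^2R^3/r=2970\,n^4\epsilon^{-1+3/(2n)}.$$

The eigenvalues of $X$ have modulus less than 3, so $|\nu|\le3+\|X-\nu I\|$. The bound on $\|X\|$ follows. ∎

COROLLARY 3.3. *Let $0<u\le1$. There is a constant $c_n$, growing at most polynomially with $n$, such that*

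1. *$\mu_u(Q)\le c_nu^{1/3}$ whenever (3.1) holds;*
2. *$\mu_u(Q)\le c_nu^{n/(3n-3)}$ with absolute weights, if $n\ge2$, $A=I$, $\|B\|\le1$, and $\|C\|\le1$.*

*Proof.* Let $\eta(X)\le\epsilon\le1$, with corresponding perturbed polynomial $\widetilde Q$, and let $|\Delta|\le u|X|$. Then

$$\widetilde Q(X+\Delta)=\widetilde A(X\Delta+\Delta X+\Delta^2)+\widetilde B\Delta.$$

Absorbing this matrix into $\widetilde C$ gives

$$\eta(X+\Delta)\le\epsilon+u\bigl(6\alpha\|X\|_F^2+2\beta\|X\|_F\bigr)/\gamma.$$

For the first part use Theorem 3.1 with $\epsilon=u^{1/3}$, noting that $\alpha\tau^2\le\gamma$ and $\beta\tau\le\gamma$. For the second use Theorem 3.2 with $\epsilon=u^{n/(3n-3)}$. ∎

## 4. A monic example

From now on the weights are absolute. The lower bounds carry over to other weights, because $\eta$ is then at least the absolute backward error divided by $\max(\alpha,\beta,\gamma)$. In this section $c>0$ and the constants in $O(\cdot)$ depend only on $n$. For polynomials, $O(\cdot)$ refers to the coefficients.

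Let $J$ be the nilpotent upper triangular Jordan block of order $n-2$ and let $f$ be the first unit vector in $\mathbb R^{n-2}$. Define

$$Q_1(\lambda)=\begin{bmatrix}\lambda^2&-f^T&-1\\0&(\lambda I-J^T)(\lambda I-J)&-f\\0&0&\lambda^2\end{bmatrix},$$

the middle row and column being absent if $n=2$. Then $\det Q_1(\lambda)=\lambda^{2n}$. Let $x(\lambda)$ have the components

$$x_1=1+\lambda^2+\dots+\lambda^{2n-4},\qquad x_i=\lambda^i+\lambda^{i+2}+\dots+\lambda^{2n-2-i}\quad(1<i<n),\qquad x_n=\lambda^{2n-2}.$$

Using $J^TJ=I-ff^T$ one checks row by row that $Q_1(\lambda)x(\lambda)=\lambda^{2n}e_n$. Hence $x=\operatorname{adj}(Q_1)e_n$.

The vector $x$ has no linear term, and its last component vanishes to order $2n-2$. These two properties force every matrix with small backward error to be large and to have a rigid shape.

LEMMA 4.1. *Let $n\ge2$ and $\eta(Y)\le\epsilon$ for $Q_1$, with $\epsilon>0$ sufficiently small. Put $\rho=\epsilon^{1/(2n)}$ and $M=y_{1n}$. Then*

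$$|M|\ge c\rho^{3-2n},\qquad Y/M=e_1e_n^T+O(\rho),\tag{4.1}$$

$$y_{11}/M=O(\rho^{2n-2}),\qquad y_{nn}/M=O(\rho^{2n-2}),\qquad y_{n1}/M=O(\rho^{4n-4}).\tag{4.2}$$

*Moreover, there is a vector $v=e_1+O(\rho)$ with $Yv=O(1)$ and $Y^2v=O(1)$.*

*Proof.* The matrix $Y$ is a solvent of some $\widetilde Q=Q_1+O(\epsilon)$. Its characteristic polynomial $\chi=\lambda^n+\chi_1\lambda^{n-1}+\dots+\chi_n$ divides $\det\widetilde Q=\lambda^{2n}+O(\epsilon)$, whose zeros are $O(\rho)$. Therefore $\chi_j=O(\rho^j)$. Put $a=\operatorname{adj}(\widetilde Q)e_n=x+O(\epsilon)$, a vector polynomial of degree at most $2n-2$.

Let $\ell$ be a linear functional on polynomials that vanishes on multiples of $\chi$, and write $m_k=\ell(\lambda^k)$. The moments $m_0,\dots,m_{n-1}$ may be chosen freely, and the others are given by

$$m_k=-\sum_{j=1}^n\chi_jm_{k-j}.\tag{4.3}$$

Applying $\ell$ componentwise, we obtain from (2.4)

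$$Y\ell(a)=\ell(\lambda a),\qquad Y^2\ell(a)=\ell(\lambda^2a).\tag{4.4}$$

With $m_1$ held at zero, consider the linear map from $(m_0,m_2,\dots,m_{n-1})$ to the first $n-1$ components of $\ell(a)$. By (4.3) and the form of $x$, its matrix is a fixed unit upper triangular matrix plus $O(\rho)$. It therefore has a bounded inverse.

For $p\in\{0,1\}$ start with $m_k=\delta_{kp}$ for $k<n$. By (4.3), $m_k=O(\rho^{k-p})$ for $n\le k\le2n$. So the first $n-1$ components of $\ell(a)$ differ by $O(\rho^{n-p})$ from those of the coefficient of $\lambda^p$ in $x$. That coefficient is $e_1$ for $p=0$ and $0$ for $p=1$. Remove the difference by changing $m_0,m_2,\dots,m_{n-1}$ by $O(\rho^{n-p})$, and call the resulting functional $\ell_p$. Its moments are bounded and still satisfy $m_k=O(\rho^{k-p})$ for $k\le2n$. Since $\epsilon=\rho^{2n}$, it follows that

$$\begin{aligned}\ell_0(a)&=e_1+\sigma_0e_n,&\sigma_0&=O(\rho^{2n-2}),&\ell_0(\lambda a)&=O(\rho),&e_n^T\ell_0(\lambda a)&=O(\rho^{2n-1}),\\ \ell_1(a)&=\sigma_1e_n,&\sigma_1&=O(\rho^{2n-3}),&\ell_1(\lambda a)&=e_1+O(\rho),&e_n^T\ell_1(\lambda a)&=O(\rho^{2n-2}).\end{aligned}$$

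By (4.4), $\sigma_1Ye_n=\ell_1(\lambda a)$. Hence $\sigma_1\ne0$ and $M=(1+O(\rho))/\sigma_1$. This proves the assertions about $M$, $y_{nn}$, and the last column of $Y$. The identity $Ye_1=\ell_0(\lambda a)-\sigma_0Ye_n$ then gives the bounds on $y_{11}$ and $y_{n1}$.

For any $j<n$ there is an $\ell$ with bounded moments such that $\ell(a)=e_j+\sigma e_n$. Here $\sigma=m_{2n-2}+O(\epsilon)=O(\rho)$. Thus $Ye_j=O(1)+O(\rho|M|)=O(\rho|M|)$, which completes (4.1). Finally, take $v=\ell_0(a)$. ∎

The first inequality in (4.1) shows that the exponent in Theorem 3.2 is best possible. To expose the large entry to rounding we change the basis.

THEOREM 4.2. *Let $n\ge2$, let $H$ be real orthogonal with first column $g=(e_1+e_n)/\sqrt2$, and let $\widehat Q=H^TQ_1H$. For sufficiently small $u$ and every $\widehat Y$, either $\widehat Y$ or the matrix obtained by multiplying $\widehat y_{11}$ by $1+u$ has backward error at least $cu^{n/(3n-3)}$. In particular, $\mu_u(\widehat Q)\ge cu^{n/(3n-3)}$.*

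*Proof.* Suppose that both backward errors are at most $\epsilon>0$, which we may assume to be small. Then

$$Y=H\widehat YH^T\qquad\text{and}\qquad Y'=Y+tgg^T,\quad t=u\,g^TYg,$$

both have backward error at most $\epsilon$ for $Q_1$. By Lemma 4.1, $t=uM(1/2+O(\rho))$. With $v$ as in the lemma, $Y'v-Yv=O(|t|)$ and

$$Y'^2v-Y^2v=t\bigl((g^Tv)Yg+(g^TYv)g+t(g^Tv)g\bigr)=tM\bigl(e_1/2+O(\rho+u)\bigr).$$

As $1/M=O(\rho)$, we obtain

$$Q_1(Y')v-Q_1(Y)v=tM\bigl(e_1/2+O(\rho+u)\bigr).$$

By (2.3) the left side is $O(\epsilon(1+|tM|))$. Hence $|tM|=O(\epsilon)$, that is, $u|M|^2=O(\epsilon)$. Now (4.1) gives $u=O(\epsilon^{3-3/n})$. ∎

The coefficients of $\widehat Q$ have norm at most 2. Replacing $B$, $C$, and $X$ by $B/2$, $C/4$, and $X/2$ changes $\eta$ by a factor of at most 4 and puts the example in the class of Corollary 3.3(2). That bound is therefore sharp.

The estimates (4.2) give a bound that needs no model of the rounding errors. Consider binary floating point numbers with unit roundoff $u$, a complex number being stored as its real and imaginary parts. For any $T>0$, the real floating point numbers of modulus at least $T$ are integer multiples of a common number $h>uT$.

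THEOREM 4.3. *Let $n\ge3$. For every sufficiently small unit roundoff $u$ there is a monic equation, with real floating point coefficients bounded independently of $u$, for which every complex floating point matrix has backward error at least $cu^{n/(2n-2)}$.*

*Proof.* Let $V$ have first row $e_1^T$, rows $(e_i-e_1)^T$ for $1<i<n$, and last row $(1-n,1,\dots,1)$. It is unit lower triangular, so $V$ and $V^{-1}$ are integer matrices. Since $V^{-1}e_1=(1,\dots,1)^T$, every entry of $V^{-1}e_1e_n^TV$ is a nonzero integer. Put

$$\theta=\sqrt u/2,\qquad P=I+\theta e_ne_1^T,\qquad S=V^{-1}P,\qquad\widehat Q=SQ_1S^{-1}.$$

Define $\epsilon=\rho^{2n}$ by $\rho^{2n-2}=c_0\theta$, with $c_0>0$ a small constant.

Suppose that $\widehat Y$ is a floating point matrix and that $Y=S^{-1}\widehat YS$ has backward error at most $\epsilon$ for $Q_1$. By (4.1),

$$\widehat Y=M\bigl(V^{-1}e_1e_n^TV+O(\rho+\theta)\bigr).$$

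Assume that $|\operatorname{Re}M|\ge|M|/\sqrt2$; otherwise use imaginary parts in what follows. For small $u$, every entry of $\operatorname{Re}\widehat Y$ has modulus at least $|M|/2$. These entries are therefore integer multiples of some $h>u|M|/2$. The same is true of the real part of

$$w=e_n^TV\widehat YV^{-1}e_1=e_n^TPYP^{-1}e_1=y_{n1}+\theta(y_{11}-y_{nn})-\theta^2M.$$

By (4.2), $|w+\theta^2M|\le\theta^2|M|/2$ if $c_0$ is small enough. Hence

$$0<|\operatorname{Re}w|\le\tfrac32\theta^2|M|=\tfrac38u|M|<h,$$

a contradiction.

Since $S$ and $S^{-1}$ are bounded, every floating point matrix has backward error for $\widehat Q$ at least a constant multiple of $\epsilon$, and $\epsilon$ is a constant multiple of $u^{n/(2n-2)}$. Rounding the coefficients of $\widehat Q$ changes each backward error by $O(u)$, which is of smaller order when $n\ge3$. ∎

## 5. A singular example

For monic equations the exponent $1/3$ is reached only as $n\to\infty$. Without that restriction it is reached for every $n\ge3$. Define

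$$Q_2(\lambda)=L(\lambda)R(\lambda),$$

where the $n-1$ columns of $L$ and the $n-1$ rows of $R$ are

$$\begin{aligned}l_1&=e_1,&r_1&=\lambda^2e_1^T-e_2^T,\\ l_i&=\lambda e_i-e_{i+1},&r_i&=\lambda e_i^T-e_{i+1}^T\qquad(2\le i\le n-2),\\ l_{n-1}&=\lambda^2e_{n-1}-e_n,&r_{n-1}&=e_n^T.\end{aligned}$$

Each product $l_ir_i$ is quadratic, and the first row of $Q_2$ is $r_1$. For $n=3$,

$$Q_2(\lambda)=\begin{bmatrix}\lambda^2&-1&0\\0&0&\lambda^2\\0&0&-1\end{bmatrix}.$$

We have $Rx=0$ and $y^TL=0$, where now

$$x=(1,\lambda^2,\lambda^3,\dots,\lambda^{n-1},0)^T,\qquad y=(0,1,\lambda,\dots,\lambda^{n-3},\lambda^{n-1})^T.$$

Deleting the first column of $R$ or the second row of $L$ leaves a matrix with determinant $\pm1$. The signed maximal minors of $R$ and $L$ are therefore $\pm x$ and $\pm y$, and the Cauchy–Binet formula gives

$$\operatorname{adj}Q_2=\pm xy^T.\tag{5.1}$$

Because $Q_2$ is singular, the eigenvalues of an approximate solvent need not be bounded. We deal with this by working along sequences. The index is suppressed, statements are meant for all sufficiently late terms, and constants may depend on the sequence.

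Scale the characteristic polynomial $\chi=\sum_{k=0}^n\chi_k\lambda^k$ of $Y$ so that its coefficient vector has norm 1. Let $K$ be its companion matrix, with rows $e_2^T,\dots,e_n^T$ followed by $-(\chi_0,\dots,\chi_{n-1})/\chi_n$. Define $W_0$ by

$$W_0m=(m_1,m_3,m_4,\dots,m_n,0)^T,\qquad m\in\mathbb C^n.$$

LEMMA 5.1. *Let $n\ge3$. Consider a sequence of matrices $Y$ with $\eta(Y)\le\epsilon\to0$ for $Q_2$ and with $\chi\to\chi^\infty$. Then $Y=WKW^{-1}$, where*

$$W=W_0+O(\epsilon),\qquad W^{-1}=\sigma^{-1}\bigl(e_2e_n^T+O(\epsilon)\bigr),\qquad0\ne\sigma=O(\epsilon).\tag{5.2}$$

*Moreover, $\|Yh\|\ge|e_n^Th|/(2|\sigma|)$ for each fixed $h$ with $e_n^Th\ne0$.*

*Proof.* Choose $\zeta$ so that $p=\lambda^{n-1}-\zeta$ is coprime to $\chi^\infty$. Consider the map $(b,b')\mapsto pb+\chi b'$, from pairs with $\deg b\le n-1$ and $\deg b'\le n-2$ to polynomials of degree at most $2n-2$. With $\chi^\infty$ in place of $\chi$ it is injective, and hence bijective. So along the sequence it has a bounded inverse. In particular, $p$ and $\chi$ are coprime.

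The matrix $Y$ is a solvent of some $\widetilde Q=Q_2+O(\epsilon)$. By (5.1),

$$\pm\operatorname{adj}(\widetilde Q)(e_n-\zeta e_2)=px+O(\epsilon)\equiv pb\pmod\chi$$

for a vector polynomial $b=x+O(\epsilon)$ of degree at most $n-1$. Using (2.4) and cancelling $p$ gives $(\lambda I-Y)b\equiv0\pmod\chi$. Writing $b=W(1,\lambda,\dots,\lambda^{n-1})^T$, we obtain $YW=WK$ and $W=W_0+O(\epsilon)$.

The null space of $W$ is invariant under $K$. If it were nonzero it would contain an eigenvector $m=(1,\omega,\dots,\omega^{n-1})^T$ of $K$. But $2|m_2|^2\le|m_1|^2+|m_3|^2$, so $\|W_0m\|\ge\|m\|/2$ and $Wm\ne0$. Thus $W$ is nonsingular. Since $\det W_0=0$ and $\operatorname{adj}W_0=\pm e_2e_n^T$, (5.2) holds with $\sigma=\pm\det W$.

Finally, $Yh=\sigma^{-1}(e_n^Th)Wz$ with $z=K(e_2+O(\epsilon))$. As $n\ge3$, the first two rows of $K$ are $e_2^T$ and $e_3^T$, so $z_1=1+O(\epsilon)$ and $z_2=O(\epsilon)$. From $\|W_0z\|^2=\|z\|^2-|z_2|^2$ we conclude that $\|Wz\|\ge(1-O(\epsilon))\|z\|\ge1/2$. ∎

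THEOREM 5.2. *Let $n\ge3$, let $H=[h_1,\dots,h_n]$ be real orthogonal with no zero in its last row, and let $\widehat Q=H^TQ_2H$. There is a $c>0$ such that, for sufficiently small $\epsilon$ and $u$,*

1. *every $\widehat Y$ with $\eta(\widehat Y)\le\epsilon$ satisfies $\|\widehat Y\|\ge c/\epsilon$;*
2. *for every $\widehat Y$, multiplying a suitable single entry by a suitable factor in $[1,1+u]$ gives a matrix with backward error at least $cu^{1/3}$.*

*In particular, $\mu_u(\widehat Q)\ge cu^{1/3}$.*

*Proof.* The backward error of $\widehat Y$ for $\widehat Q$ equals that of $Y=H\widehat YH^T$ for $Q_2$. If the first assertion failed, there would be a sequence with $\eta(Y)\le\epsilon\to0$ and $\epsilon\|Y\|\to0$. On a subsequence along which $\chi$ converges, this contradicts Lemma 5.1.

Suppose that the second assertion fails. Then there is a sequence with $u\to0$, $\epsilon>0$, and $\epsilon^3/u\to0$, along which $\widehat Y$ and all its stated modifications have backward error at most $\epsilon$. Pass to a subsequence with $\chi\to\chi^\infty\ne0$, and apply Lemma 5.1.

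Fix $j$. Column $j$ of $\widehat Y$ is $H^TYh_j$, so it has an entry $\widehat y_{ij}$ of modulus at least a constant multiple of $1/|\sigma|$. Multiplying this entry by $1+\delta$ replaces $Y$ by $Y'=Y+\delta\widehat y_{ij}h_ih_j^T$. By (5.2),

$$K':=W^{-1}Y'W=K+s\,\bigl(e_2+O(\epsilon)\bigr)h_j^TW,\qquad s=\delta\,\widehat y_{ij}(e_n^Th_i)/\sigma.\tag{5.3}$$

At $\delta=u$ the modulus of $s$ is at least a constant multiple of $u/\epsilon^2$. We can therefore choose $\delta\in(0,u]$ so that

$$s\to0\qquad\text{and}\qquad\epsilon/s\to0.$$

Next we find bounded test vectors. Put $D=\operatorname{diag}(1,\dots,1,\chi_n)$. The triples $(m,m',m'')=(m,K'm,K'^2m)$ form the null space of

$$\begin{bmatrix}-DK'&D&0\\0&-DK'&D\end{bmatrix}.$$

This matrix converges. The null space of its limit consists of the triples

$$(\xi_1,\dots,\xi_n),\qquad(\xi_2,\dots,\xi_{n+1}),\qquad(\xi_3,\dots,\xi_{n+2}),$$

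where $\xi\in\mathbb C^{n+2}$ satisfies

$$\sum_{k=0}^n\chi_k^\infty\xi_{k+1}=0,\qquad\sum_{k=0}^n\chi_k^\infty\xi_{k+2}=0.\tag{5.4}$$

The two equations are independent because $\chi^\infty\ne0$. The limiting null space thus has dimension $n$, and the limiting matrix has full rank. It follows that the triple defined by any solution $\xi$ of (5.4) is a limit of triples $(m,m',m'')$.

For such a sequence of triples put $v=Wm$. Then $v$, $Y'v=Wm'$, and $Y'^2v=Wm''$ are bounded. The first row of $Q_2$ is $\lambda^2e_1^T-e_2^T$, so (2.3) gives $e_1^TWm''-e_2^TWm=O(\epsilon)$, that is,

$$m_1''-m_3=O(\epsilon).$$

On the other hand, the first two rows of (5.3) give

$$m_1''=m_2'+O(\epsilon|s|),\qquad m_2'=m_3+s\,h_j^TWm+O(\epsilon|s|).$$

Hence $h_j^TWm=O(\epsilon/|s|)$, and in the limit $h_j^TW_0(\xi_1,\dots,\xi_n)^T=0$.

This holds for every $j$, so every solution of (5.4) has $\xi_1=\xi_3=0$. By dimension, the solution space is exactly $\{\xi:\xi_1=\xi_3=0\}$, and so both equations in (5.4) involve only $\xi_1$ and $\xi_3$. For the first equation this means that $\chi_k^\infty=0$ unless $k\in\{0,2\}$. For the second it means that $\chi_k^\infty=0$ unless $k=1$. Thus $\chi^\infty=0$, a contradiction. ∎

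Multiplying $\widehat Q$ by a constant gives coefficients of norm at most 1. Theorem 3.1 and Corollary 3.3(1) are therefore sharp for every $n\ge3$.

Neither $Q_1$ nor $Q_2$ has a solvent, but the lower bounds on the backward error do not depend on this. Changing $[A,B,C]$ by $d$ in the Frobenius norm changes every $\eta(Y)$ by at most $d$. Each of the bounds in Theorems 4.2, 4.3, and 5.2(2) therefore holds, with half the constant, on a ball of equations whose radius is half that bound. Almost all equations in the ball are simple. These have solvents by Lemma 2.1 and (2.1), and all their solvents have finite condition numbers [10, Lem. 3.1 and sec. 5].

## 6. Concluding remarks

The gap between residual and backward error found in [10] cannot be closed by a better iteration or stopping test. For $n\ge3$ a floating point matrix with backward error $O(u)$ need not exist. The best bound that survives arbitrary rounding of the output has order $u^{1/3}$ in general and $u^{n/(3n-3)}$ for monic equations with bounded coefficients. The exponent $1/3$, in place of the $1/2$ in Davies's problem, arises because a solvent of norm $\epsilon^{-1}$ can be unavoidable and its rounding errors are amplified by the square of that norm.

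Several questions are left open. For monic equations with $n\ge3$, the worst-case backward error of the best floating point matrix lies between the orders $u^{n/(2n-2)}$ and $u^{n/(3n-3)}$, and we have not determined it. Nor have we determined the order of $\mu_u$ for general equations with $n=2$. It would also be useful to have an efficient algorithm that achieves the bounds of Corollary 3.3 in the working precision.
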